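# On the law of individual overlaps between eigenvectors of correlated sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint law of individual overlaps between bulk eigenvectors of two large sample covariance matrices with a common population matrix. The two time windows may be disjoint, intersecting or nested, and the data need only a moment of order larger than four. After normalization by an explicit function of the two limiting spectra, the overlaps converge to independent standard Gaussians if and only if the number of unshared observations diverges, however slowly. With more moments, the mean square of each overlap converges too. This strengthens the averaged formulas of Bun, Bouchaud and Potters and of Riabov, Tikhonov and Bouchaud, and gives a null distribution for tests of eigenvector stability.

## I. Introduction

When the dimension is comparable to the sample size, the eigenvectors of a sample covariance matrix change from one time window to the next even if the population matrix $C$ does not. To detect a real change, one must know how much motion the noise alone produces.

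Following Ledoit and Péché [1], Bun, Bouchaud and Potters [2] computed the mean squared overlap for two disjoint windows and found that it can be written without reference to $C$. They left intersecting windows open. Riabov, Tikhonov and Bouchaud [3] derived the formula in that case for Gaussian data; see [4,5] for related calculations. All these formulas describe averages over many eigenvectors. For a *single* matrix, Gaussian limits for eigenvector projections are due to Bourgade and Yau [6] when $C=1$, and to Ding, Li and Yang [7] for general $C$, assuming all moments and a vanishing third moment. Quadratic forms of individual eigenvectors are controlled in [8,9]. These results can be combined to treat one overlap for disjoint windows, but that argument needs independence. For additive models, Benigni [10] proved Gaussian limits in deterministic directions, and Cipolloni, Erdős, Henheik and Kolupaiev [11] bounded the overlaps of two deformations of one Wigner matrix up to a factor $N^\varepsilon$.

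In this paper we obtain the joint law of individual overlaps for arbitrary windows, together with the exact threshold for its validity. The windows may differ by only $\log\log N$ observations, for instance.

The proof adds observations one at a time. This is a discrete form of the method of characteristics [11–13]. The principle that neighbouring eigenvectors mix, and the passage from Gaussian projections to quadratic forms, come from [6]. Microscopic limits of Stieltjes transforms and of rank-one updates appear in [14,15]. Here the mixing is obtained by replacing finitely many observations with Gaussian ones and integrating by parts, so neither Dyson Brownian motion nor moment matching is needed.

## II. Theoretical results

### A. Overlap formula

Fix $p>4$ and $c_0>0$. Everything else may depend on $N$. Let $x_1,x_2,\dots$ be i.i.d. vectors in $\mathbb R^N$ with independent entries of mean 0, variance 1 and $p$-th absolute moment at most $1/c_0$. Let $c_0\le C\le 1/c_0$ be deterministic, and put $P=C^{-1}$. For two distinct index sets $I,\tilde I$ of sizes $T\ge\tilde T$, set
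$$S=\frac1T\sum_{t\in I}C^{1/2}x_tx_t^\top C^{1/2},\qquad \tilde S=\frac1{\tilde T}\sum_{t\in\tilde I}C^{1/2}x_tx_t^\top C^{1/2}.$$
We assume that $q=N/T$ and $\tilde q=N/\tilde T$ lie in $[c_0,1/c_0]$, and write
$$T_0=|I\cap\tilde I|,\qquad k=T-T_0,\qquad \tilde k=\tilde T-T_0,\qquad \tau=NT_0/(T\tilde T).$$
A tilde always refers to the second window.

Let $\varrho$ be the Marčenko–Pastur law associated with $(C,q)$, and $\mathfrak g(z)=\int\varrho(d\mu)/(z-\mu)$. Given $\lambda>0$, let $m$ be the value of $(1-q)/z+q\mathfrak g(z)$ at $z=\lambda-\mathrm i0$. Then $\operatorname{Im}m=\pi q\varrho(\lambda)$ and
$$\lambda=\frac1m+\frac1T\operatorname{Tr}(P-m)^{-1}.\tag{1}$$
We work at bulk points $\lambda,\tilde\lambda$, meaning that $\lambda,\tilde\lambda,\operatorname{Im}m,\operatorname{Im}\tilde m\ge c_0$. The imaginary part of (1) gives $T^{-1}\operatorname{Tr}|P-m|^{-2}=|m|^{-2}$. By Cauchy–Schwarz, $\lambda|m|\le1+\sqrt q$, so $\lambda$ and $|m|$ are of order one.

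Define
$$h=\frac{\lambda m-1}{q},\qquad \omega=\frac{1+\tau h}{m},\qquad \Psi(m,\tilde m)=\frac{\omega\tilde h-\tilde\omega h}{\omega-\tilde\omega},$$
$$\Phi=\frac{\operatorname{Re}\big[\Psi(m,\overline{\tilde m})-\Psi(m,\tilde m)\big]}{2\operatorname{Im}h\,\operatorname{Im}\tilde h}.\tag{2}$$
At $(q,\lambda)=(\tilde q,\tilde\lambda)$ the singularity is removable, and we take the limit in $\tilde\lambda$ (Appendix B). The function $(1+\Psi)/(\lambda\tilde\lambda)$ is the two-resolvent trace of [2] when $\tau=0$. In general it is a simplified form of [3, Eq. (25)].

### B. Individual overlaps

Label the eigenvalues of $S$ from the point $\lambda$, so that $\dots\le\lambda_0\le\lambda<\lambda_1\le\cdots$. Let $u_i$ be orthonormal eigenvectors, chosen as functions of $S$ and multiplied by independent random signs. Each fixed label exists with probability tending to one; when it does not, set $u_i=0$. Do the same for $\tilde S$ at $\tilde\lambda$. Put $\Delta=T\lambda-\tilde T\tilde\lambda$.

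**Theorem.**

*(i) If $k\to\infty$, then $\Phi\asymp Nk/(k+|\Delta|)^2$, and the array*
$$O_{ij}=\sqrt{N/\Phi}\;\langle u_i,\tilde u_j\rangle,\qquad i,j\in\mathbb Z,$$
*converges in finite-dimensional distributions to independent standard Gaussians.*

*(ii) If in addition $p>28$, then $N\,\mathbb E\langle u_i,\tilde u_j\rangle^2=(1+o(1))\Phi$ for all fixed $i,j$.*

*(iii) If $k$ is bounded along a subsequence, the convergence in (i) fails.*

We deduce (i) from two propositions, whose proofs are in Appendices A–C. Part (iii) is proved in Section II.E and part (ii) in Appendix D.

### C. Conditioning on part of the data

In each window, number the observations from 1, with the shared ones first. Set
$$H_n=\sum_{t\le n}x_tx_t^\top-T\lambda P,\qquad G_n(w)=(H_n-w)^{-1},$$
so that $H_T=TC^{-1/2}(S-\lambda)C^{-1/2}$. Define
$$\alpha=-\lambda\bar m,\qquad a=-1-\frac1\alpha,\qquad \theta=\lambda|m|^2,$$
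$$\Pi_n=\frac{\operatorname{Im}G_n((T-n)\alpha)}{\operatorname{Im}a},\qquad y_i=\sqrt\theta\,C^{1/2}u_i .$$
Both $\alpha$ and $a$ lie in the upper half-plane, and $\operatorname{Im}m=\theta\operatorname{Im}a$.

We call a quantity *known at time $n$* if it is a function of $x_1,\dots,x_n$ and of auxiliary randomness independent of this window and its signs.

**Proposition 1.** *Each $T(\lambda_i-\lambda)$ is tight. Let $T-n_0\to\infty$ and $\Pi=\Pi_{n_0}$, and let the real matrices $A,B$ be known at time $n_0$.*

*(a) If $B$ is $N\times d$ with $d$ fixed and $B^\top\Pi B=1$, then the vectors $B^\top y_i$ converge jointly to independent standard Gaussian vectors.*

*(b) If $\operatorname{Tr}A\Pi A^\top=1$ and $\|A\Pi A^\top\|\to0$ in probability, then $\langle Ay_i,Ay_j\rangle\to\delta_{ij}$ in probability.*

### D. Convolution formula

The next statement replaces the convolution formula of [2]. The profiles being convolved are now random, since they depend on the shared data.

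**Proposition 2.** *Let $n\le T_0$, with $\tilde T-n\to\infty$ and $T_0-n=o(k)$. Then $\Phi\asymp Nk/(k+|\Delta|)^2$ and, with probability tending to one,*
$$\operatorname{Tr}\Pi_nP\tilde\Pi_nP=(1+o(1))\,\theta\tilde\theta\,\frac\Phi N,\qquad \big\|\Pi_n^{1/2}P\tilde\Pi_nP\,\Pi_n^{1/2}\big\|=o\Big(\frac\Phi N\Big).$$

*Proof of (i).* The vectors $b_j=P\tilde y_j$ are known at time $T_0$ in the first window, and $\langle u_i,\tilde u_j\rangle=(\theta\tilde\theta)^{-1/2}\langle y_i,b_j\rangle$. By Proposition 1(a), it suffices to prove
$$b_j^\top\Pi_n b_{j'}=\theta\tilde\theta\,\frac\Phi N\,\big(\delta_{jj'}+o_{\mathbb P}(1)\big)\tag{3}$$
for $n=T_0$. For any $n$ as in Proposition 2, (3) follows from Proposition 1(b) in the second window, with $A$ proportional to $\Pi_n^{1/2}P$. This settles the case $\tilde k\to\infty$.

By passing to subsequences, we are left with bounded $\tilde k$, and then $T_0\asymp N$. Take $r=\lfloor k^{1/3}\rfloor$ and $n=T_0-r$, so that (3) holds at $n$. Write $R_s=G_s((T-s)\alpha)$ and $f=R_{T_0}b_j$. The resolvent identity gives
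$$R_nb_j-f=R_n\Big(\sum_{n<t\le T_0}x_tx_t^\top+r\alpha\Big)f.$$
Bounded fourth moments imply $\|\sum_{t\le T_0}x_tx_t^\top\|=O_{\mathbb P}(N)$ [16]. The vector $f$ is a symmetric function of the shared observations. Exchangeability therefore gives $\sum_{n<t\le T_0}|x_t^\top f|^2=O_{\mathbb P}(r)\|f\|^2$.

By independence and Lemma 1 below, $\sum_{n<t\le T_0}\|R_nx_t\|^2=O_{\mathbb P}(r/k)$. Also $\|R_n\|\lesssim1/k$. Hence
$$\|R_nb_j-f\|=O_{\mathbb P}(r/\sqrt k)\|f\|=o_{\mathbb P}(\|f\|).$$
Since $\Pi_s=(T-s)|\alpha|^2R_s^*R_s$, (3) passes from $n$ to $T_0$. ∎

### E. Nearly identical windows

Suppose $k=o(N)$ and $\Delta=O(k)$. Appendix B shows that $\Psi(m,\tilde m)=O(1)$ and $|m-\tilde m|\lesssim|\omega-\tilde\omega|$. Moreover,
$$T\tilde T(\omega-\tilde\omega)=T_0\Delta+T\tilde k/m-\tilde Tk/\tilde m .$$
Thus $\tilde m=m+o(1)$, $\tilde h=h+o(1)$ and $\omega,\tilde\omega=\lambda+o(1)$. Using the same identity with $\overline{\tilde m}$ in (2) gives
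$$\Phi\sim\frac1{\pi\varrho(\lambda)}\frac{\Gamma}{E^2+\Gamma^2},\qquad \Gamma=\frac{(k+\tilde k)\operatorname{Im}m}{T|m|^2},\qquad E=\frac{\Delta-(k-\tilde k)\operatorname{Re}(1/m)}{T}.\tag{4}$$
This is the Lorentzian shape familiar from additive perturbations [10,17].

*Proof of (iii).* Let $k$ be bounded. If $\Delta$ is bounded along a subsequence, then (4) gives $\Phi\asymp N$, so $O_{ij}$ is bounded and has no Gaussian limit. Otherwise $|\Delta|\to\infty$. The array
$$(T\lambda_i-\tilde T\tilde\lambda_j)\langle u_i,\tilde u_j\rangle=u_i^\top(TS-\tilde T\tilde S)\tilde u_j$$
has rank at most $2k$, and the prefactor is $\Delta(1+o_{\mathbb P}(1))$ by tightness. Any limit of $(O_{ij})$ then has finite rank, which an i.i.d. Gaussian array does not. ∎

## III. Application

### A. Stability test

If the population matrix is the same in both windows and $k\to\infty$, then for fixed $d,d'$,
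$$\frac N\Phi\sum_{i=1}^d\sum_{j=1}^{d'}\langle u_i,\tilde u_j\rangle^2\ \Longrightarrow\ \chi^2_{dd'} .$$
This gives critical values for a local version of the test proposed in [2], using a single pair of matrices. The limit is unchanged if $\Phi$ is replaced by an estimate whose ratio to $\Phi$ tends to one.

### B. Sliding windows and cross-validation

For a window shifted by $k$ steps, with $1\ll k\ll N$ and $\tilde\lambda=\lambda$, Eq. (4) yields
$$2k\sin^2(\arg m)\,\langle u_i,\tilde u_j\rangle^2\Longrightarrow\chi_1^2 .$$
A bulk eigenvector thus loses its identity after any diverging number of steps, whatever the window length.

The case $\tilde k=0$ compares the full sample with a training set from which a fold of size $k$ has been removed. This comparison was raised in [2] in connection with cross-validation. For $1\ll k\ll N$, the overlaps are Gaussian with the profile (4), whose width is of order $k$ level spacings.

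## IV. Conclusion

The mean-overlap formula is the variance of a Gaussian law that holds for each pair of bulk eigenvectors, exactly when the number of unshared observations diverges. We have not treated spectral edges or additive noise. Rates of convergence and the limiting law at bounded $k$ are also left open.

## Appendix A: One resolvent

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Fix $\gamma\in(0,1/4)$ such that $\kappa=(1/2-\gamma)p/2-1>0$. For $A$ independent of $x=x_t$, the moment bound of [18] gives
$$\mathbb P\big(|x^\top Ax-\operatorname{Tr}A|>\eta\|A\|_2\big)\lesssim\eta^{-p/2}.\tag{A1}$$
For $R=G_n(L\alpha)$ we use throughout that $\|R\|\lesssim1/L$ and $\operatorname{Im}R=L\operatorname{Im}\alpha\,R^*R$.

By (1), $\operatorname{Tr}G_0(T\alpha)=a$. The matrix $-\alpha G_0(T\alpha)=T^{-1}(1-P/\bar m)^{-1}$ has Hilbert–Schmidt norm $T^{-1/2}$, and its eigenvalues have arguments in $[c,\pi-c]$ for a small constant $c$. A product of two such eigenvalues has real part at most $\cos 2c$ times its modulus. Cauchy–Schwarz therefore gives
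$$\big|1-n\alpha\tilde\alpha\operatorname{Tr}G_0(T\alpha)\tilde G_0(\tilde T\tilde\alpha)\big|\gtrsim1,\qquad0\le n\le\tilde T.\tag{A2}$$
This also holds when the two windows and energies coincide.

**Lemma 1.** *Let $n_*\le T$, let $K$ exceed a large constant, and suppose $|n_*+K-T|\le N^{1-\gamma}$. Put $L_n=n_*+K-n$ and $R_n=G_n(L_n\alpha)$. There are decreasing events $\Omega_n$, determined by $x_1,\dots,x_n$, such that $\Omega=\Omega_{n_*}$ has probability $1-O(K^{-\kappa})$ and, on $\Omega_n$,*
$$|\operatorname{Tr}R_n-a|\lesssim L_n^{-\gamma},\qquad|\operatorname{Tr}R_n^2|\lesssim N^{-1}+L_n^{-1-\gamma}.\tag{A3}$$
*If the real vector $b$ is known at time $n_0\le n_*$, then, conditionally on that time,*
$$\big\|1_\Omega\,b^\top(R_{n_*}-R_{n_0})b\big\|_{L^2}\lesssim K^{-\gamma}\,b^\top\operatorname{Im}R_{n_0}b.\tag{A4}$$

*Proof.* Write $L=L_n$, $x=x_{n+1}$, $R=G_n(L_{n+1}\alpha)$ and $\hat\alpha=-1/(1+x^\top Rx)$. Then
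$$R_{n+1}=R+\hat\alpha Rxx^\top R,\qquad R_n=R+\alpha RR_n.\tag{A5}$$
Call this step good if $|x^\top R^jx-\operatorname{Tr}R^j|\le L^{1/2-\gamma}\|R^j\|_2$ for $j=1,2,3$. Let $\Omega_n$ be the event that the first $n$ steps are good. By (A1), $\mathbb P(\Omega^c)\lesssim\sum_nL_n^{-1-\kappa}\lesssim K^{-\kappa}$.

Let $d_0=\operatorname{Tr}G_0(T\alpha)^2$ and $d_n=d_0/(1-n\alpha^2d_0)$. By (A2), $d_n=O(1/N)$, and $d_{n+1}-d_n=\alpha^2d_nd_{n+1}$. Set $e_n=\operatorname{Tr}R_n-a$ and $f_n=\operatorname{Tr}R_n^2-d_n$. Initially $e_0=O(N^{-\gamma})$ and $f_0=O(N^{-1-\gamma})$.

Suppose that $|e_n|\le L_n^{-\gamma/2}$ and $|f_n|\le L_n^{-1-\gamma/2}$ up to the current step. Then $\operatorname{Tr}|R|^j\lesssim L^{1-j}$ for $j\ge2$. On a good step, $|\hat\alpha-\alpha|\lesssim|e_n|+L^{-\gamma}$. Taking traces of (A5) and of its square gives
$$e_{n+1}-e_n=(\hat\alpha-\alpha)(d_n+f_n)+O(L^{-1-\gamma}),$$
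$$f_{n+1}-f_n=\alpha^2f_n(2d_n+f_n)+O\big(L^{-2}(|e_n|+L^{-\gamma})\big).$$
Since $\sum_n(|d_n|+|f_n|)=O(1)$, Gronwall's inequality gives first $|e_{n+1}|\lesssim L^{-\gamma}$ and then $|f_{n+1}|\lesssim L^{-1-\gamma}$. For large $K$ this closes the induction and proves (A3).

Now let $g_n=b^\top R_nb$. On $\Omega_{n+1}$,
$$g_{n+1}-g_n=\alpha\big[(x^\top Rb)^2-b^\top R^2b\big]+O\big(L^{-\gamma}(|x^\top Rb|^2+\|Rb\|^2)\big).$$
The bracket times $1_{\Omega_n}$ is a martingale difference. Its conditional $L^2$ norm, like that of $|x^\top Rb|^2$, is $O(\|Rb\|^2)=O(\operatorname{Im}g_n/L)$. Hence $s=\max_{n\ge n_0}\|1_{\Omega_n}(g_n-g_{n_0})\|_{L^2}$ satisfies
$$s\lesssim(K^{-1/2}+K^{-\gamma})(\operatorname{Im}g_{n_0}+s).$$
This proves (A4). ∎

We record three consequences. Let $n_0,\Pi$ be as in Proposition 1, and fix $r\ge0$. Let $(\mu_l,v_l)$ be the eigenpairs of $H_{T-r}$, labelled so that $\mu_0\le0<\mu_1$. In limits involving $K$ or $r$, we always send $N\to\infty$ first.

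Apply Lemma 1 with $n_*=T-r$. For fixed $K$, the resolvent identity shows that $b^\top R_{n_0}b$ and $b^\top G_{n_0}((T-n_0)\alpha)b$ differ by $o(b^\top\Pi b)$.

**(F1)** If $b^\top\Pi b=1$, the measures $K^{-1}\sum_l\delta_{\mu_l/K}$ and $K^{-1}\sum_l\langle b,v_l\rangle^2\delta_{\mu_l/K}$ converge vaguely in probability to $\pi^{-1}\operatorname{Im}a\,d\mu$ as $K\to\infty$.

Indeed, up to real constants, their Stieltjes transforms converge to $\mathrm i\operatorname{Im}a$ at each point $s\alpha$, $1\le s\le2$. By Vitali's theorem they converge locally uniformly. By compactness, finitely many such points suffice for any given accuracy. So for large $K\le\sqrt N$, outside an event of probability $O(K^{-\kappa})$, each of $[-K,0]$ and $(0,K]$ contains $\asymp K$ eigenvalues. The constants do not depend on $r$. In particular each $\mu_l$ is tight.

**(F2)** For $A$ known at time $n_0$, (A4) and Minkowski's inequality give the conditional bound
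$$\Big\|1_\Omega\sum_l\frac{K\|Av_l\|^2}{K^2+\mu_l^2}\Big\|_{L^2}\lesssim\operatorname{Tr}A\Pi A^\top .$$

**(F3)** For fixed $l$, $\|v_l\|_\infty\to0$ in probability. To see this, apply (F2) to each coordinate with $n_0=0$, where $\Pi\lesssim1/N$. The fourth powers of the coordinates of $v_l$ then sum to $O_{\mathbb P}(1/N)$.

## Appendix B: Two resolvents

For $n\le T_0$ let
$$L=T-n\ \ge\ \tilde L=\tilde T-n,\qquad \delta=L+|\Delta|,\qquad R_n=G_n(L\alpha),\qquad \tilde R_n=\tilde G_n(\tilde L\tilde\alpha).$$
We call this case $+$. In case $-$, we replace $\tilde\alpha,\tilde a,\tilde R_n$ by their complex conjugates. For any quantity $X$, write $[\![X]\!]=\frac12\operatorname{Re}(X^--X^+)$. Put $\beta=\alpha\tilde\alpha$, $\sigma_n=L\alpha-\tilde L\tilde\alpha$, and
$$X_n=\operatorname{Tr}R_nP\tilde R_nP,\qquad Y_n=\operatorname{Tr}R_nP\tilde R_n,\qquad Z_n=\operatorname{Tr}R_n\tilde R_n.$$

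The resolvent identity reads $\Delta R_nP\tilde R_n+\sigma_nR_n\tilde R_n=R_n-\tilde R_n$. Together with $\|R_n\|\lesssim1/L$, it gives
$$\delta\,\|R_nP\tilde R_n\|\lesssim\|R_n\|+\|\tilde R_n\|\tag{B1}$$
in both the operator and the Hilbert–Schmidt norm. As all the factors are symmetric matrices, it also gives
$$\Delta Y_n+\sigma_nZ_n=\operatorname{Tr}(R_n-\tilde R_n),\qquad\Delta X_n+\sigma_nY_n=\operatorname{Tr}P(R_n-\tilde R_n).\tag{B2}$$

**Deterministic values.** Define
$$D_n=1-n\beta Z_0,\qquad Z_n^*=\frac{Z_0}{D_n},\qquad Y_n^*=\frac{Y_0}{D_n},\qquad X_n^*=X_0+\frac{n\beta Y_0^2}{D_n}.$$
Since $\sigma_{n+1}-\sigma_n=-\beta(a-\tilde a)$, the starred quantities satisfy (B2) with the right sides frozen at $n=0$.

In the next three displays, $m,\tilde m$ stand for $-\alpha/\lambda,-\tilde\alpha/\tilde\lambda$. Partial fractions and (1) give
$$T\tilde T\lambda\tilde\lambda\,(Z_0,Y_0,X_0)=\Big(\frac{N(\tilde h/\tilde m-h/m)}{\tilde m-m},\ \frac{N(\tilde h-h)}{\tilde m-m},\ N+\frac{N(\tilde m\tilde h-mh)}{\tilde m-m}\Big),$$
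$$D_n=\frac{n\Delta+T\tilde L/m-\tilde TL/\tilde m}{T\tilde T\,(1/m-1/\tilde m)},\qquad D_{T_0}=\frac{\omega-\tilde\omega}{1/m-1/\tilde m}.$$
Using $m\omega-\tilde m\tilde\omega=\tau(h-\tilde h)$, one finds
$$X^*_{T_0}=\frac{N\,(1+\Psi(m,\tilde m))}{T\tilde T\lambda\tilde\lambda}.$$
Consequently,
$$[\![X_{T_0}^*]\!]=\theta\tilde\theta\operatorname{Im}a\operatorname{Im}\tilde a\;\Phi/N,\tag{B3}$$
with $a,\tilde a$ in the upper half-plane.

In case $+$, (A2) gives $|D_n|\gtrsim1$, so all starred quantities are $O(1/N)$. This proves the facts about $\Psi$ and $m-\tilde m$ used in Sections II.A and II.E.

In case $-$, the numerator of $D_n$ has imaginary part of size $NL$ and real part $n\Delta+O(NL)$. Since $n\ge T/2$ or $L\gtrsim|\Delta|$, we get $|D_n|\asymp\delta/N$. Also $|Y_0|\asymp1/N$ and $|\sigma_n|\asymp L$. Hence $|Y_n^*|\asymp1/\delta$ and $|Z_n^*|\lesssim1/\delta$.

**Lemma 2.** *If $n\le T_0$ and $\tilde L\to\infty$, then in both cases, with probability tending to one,*
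$$\delta|X_n-X_n^*|+\delta|Y_n-Y_n^*|+L|Z_n-Z_n^*|\lesssim\tilde L^{-\gamma}.$$
*The two windows are allowed to coincide.*

*Proof.* Work on the events of Lemma 1 for both windows. Assume inductively that the left side is at most $\tilde L^{-\gamma/2}$ up to the current step.

Let $F_n(A,B)=\operatorname{Tr}R_nA\tilde R_nB$ for $A,B\in\{1,P\}$. With the notation of (A5), put $U=RA\tilde R$. By (B1), $\|U\|_2\lesssim\delta_A^{-1}\tilde L^{-1/2}$, where $\delta_1=L$ and $\delta_P=\delta$. By (A5),
$$\begin{aligned}F_{n+1}-F_n={}&\big(\hat\alpha\,x^\top UBRx-\alpha\operatorname{Tr}UBR\big)+\big(\hat{\tilde\alpha}\,x^\top\tilde RBUx-\tilde\alpha\operatorname{Tr}\tilde RBU\big)\\&+\hat\alpha\hat{\tilde\alpha}\,(x^\top Ux)(x^\top\tilde RBRx)+O(\|U\|_2\tilde L^{-3/2}).\end{aligned}$$
Apply (A1) with $\eta=\tilde L^{1/2-\gamma}$ to these quadratic forms at every step. The total failure probability tends to zero.

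The matrices $UBR$ and $\tilde RBU$ have Hilbert–Schmidt norm $O(\|U\|_2/\tilde L)$ and trace $O(\|U\|_2\tilde L^{-1/2})$. Also $x^\top Ux=F_n(A,1)+O(\tilde L^{-\gamma}/\delta_A)$, with $F_n(A,1)=O(1/\delta_A)$, and likewise for the last form. With $\varepsilon=\tilde L^{-1-\gamma}$, we obtain
$$\begin{aligned}Z_{n+1}-Z_n&=\beta Z_n^2+O(\varepsilon/L),\\ Y_{n+1}-Y_n&=\beta Y_nZ_n+O(\varepsilon/\delta),\\ X_{n+1}-X_n&=\beta Y_n^2+O(\varepsilon/\delta).\end{aligned}\tag{B4}$$
The starred sequences also satisfy (B4), with the same initial values. Note that $1/L$, $1/\delta$ and $\delta/L$ increase with $n$, and that the past values of $\varepsilon$ sum to $O(\tilde L^{-\gamma})$.

In case $+$, $\sum_n(|Z_n|+|Z_n^*|)=O(1)$. Gronwall's inequality gives the bound for $Z$, and then for $Y$.

In case $-$, set $W_n=\sigma_nY_n$, so that $|W_n|\asymp L/\delta$. By (B2), (A3) and (B4),
$$W_{n+1}-W_n=-\beta\Delta Y_n^2+O(L\varepsilon/\delta),$$
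and therefore
$$\frac1{W_{n+1}}-\frac1{W_n}=\frac{\beta\Delta}{\sigma_n^2}+O(\delta\varepsilon/L).$$
The same holds for $W^*_n=\sigma_nY^*_n$. Summing gives $|1/W-1/W^*|\lesssim\tilde L^{-\gamma}\delta/L$, which is the bound for $Y$. The bound for $Z$ follows from (B2).

In both cases, summing the last line of (B4) gives the bound for $X$. This closes the induction. ∎

*Proof of Proposition 2.* We have
$$[\![X_n]\!]=\operatorname{Tr}(\operatorname{Im}R_n\,P\operatorname{Im}\tilde R_n\,P)\asymp L\tilde L\,\|R_nP\tilde R_n\|_2^2,$$
which is $O(L/\delta^2)$ by (B1).

For the matching lower bound, let $(\mu,v)$ be an eigenpair of $\tilde H_n$. Then
$$c_0\le|v^\top R_n^{-1}R_nPv|\lesssim(\delta+|\mu|)\|R_nPv\|\lesssim(\delta/\tilde L)\,|\mu-\tilde L\tilde\alpha|\,\|R_nPv\|.$$
Hence $\|R_nP\tilde R_n\|_2^2\gtrsim\delta^{-2}\operatorname{Tr}(\operatorname{Im}\tilde R_n)^2$. This last trace is $\gtrsim1/\tilde L$. When $\tilde L/N$ is small, use (A3) and $2\operatorname{Tr}(\operatorname{Im}\tilde R_n)^2=\|\tilde R_n\|_2^2-\operatorname{Re}\operatorname{Tr}\tilde R_n^2$. Otherwise use $\operatorname{Tr}(\operatorname{Im}\tilde R_n)^2\ge(\operatorname{Tr}\operatorname{Im}\tilde R_n)^2/N$. Thus $[\![X_n]\!]\asymp L/\delta^2$.

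Next, $[\![X_n-X_n^*]\!]=o(L/\delta^2)$. For $|\Delta|\le L$ this is Lemma 2. For $|\Delta|>L$, the right side of the second identity in (B2) has the same real part in both cases, so
$$\Delta[\![X_n-X_n^*]\!]=-[\![\sigma_n(Y_n-Y_n^*)]\!]=o(L/\delta).$$

Finally, $X^*_{s+1}-X^*_s=\beta Y^*_sY^*_{s+1}$, so $X^*_{T_0}-X^*_n=O((T_0-n)/\delta^2)=o(L/\delta^2)$. With (B3) and $L\sim k$, this proves the trace formula and the order of $\Phi$. By (B1), the operator norm in the proposition is $\lesssim L\tilde L\|R_nP\tilde R_n\|^2\lesssim L/(\tilde L\delta^2)=o(\Phi/N)$. ∎

## Appendix C: Gaussian projections

We prove Proposition 1. Let $(\mu_l,v_l)$ be the eigenpairs of $H_T$, with independent random signs. Steps 1–5 establish (a) and (b) with $v_i$ in place of $y_i$. Step 6 returns to $y_i$.

**Step 1. The matrix $P$ is locally scalar.** We claim that for fixed $i,j$,
$$v_i^\top Pv_j=\theta\delta_{ij}+o_{\mathbb P}(1).\tag{C1}$$
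Sharper forms are known under stronger assumptions [8,9].

Apply Lemma 2 to identical windows and energies, with $L=\lfloor\sqrt N\rfloor$ and $n=T-L$. In case $-$ we have $Y_0=\theta Z_0$, so
$$X_n^*-2\theta Y_n^*+\theta^2Z_n^*=X_0-\theta^2Z_0=O(1/N).$$
In case $+$ every term is $O(1/N)$. Hence $\operatorname{Tr}[((P-\theta)\operatorname{Im}R_n)^2]=o_{\mathbb P}(1/L)$.

Fix $K$, and let $\mathcal P$ be the spectral projection of $H_n$ on $[-KL,KL]$. Since $\mathcal P\lesssim K^2L\operatorname{Im}R_n$, we get $\|\mathcal P(P-\theta)\mathcal P\|_2^2=o_{\mathbb P}(L)$. By Lemma 1, with probability tending to one,
$$\operatorname{Tr}(1-\mathcal P)\Pi_n\lesssim K^{-1}\operatorname{Im}\operatorname{Tr}G_n(KL\alpha)\lesssim1/K.$$
As $\|\Pi_n\|\lesssim1/L$, (F2) gives $\|\mathcal P(P-\theta)\mathcal Pv_i\|=o_{\mathbb P}(1)$ and $\|(1-\mathcal P)v_i\|=O_{\mathbb P}(K^{-1/2})$. Letting $K\to\infty$ proves (C1).

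**Step 2. A law of large numbers.** Let $Q$ be the $N\times r$ matrix of the last $r$ observations. Put
$$z_l=Q^\top v_l,\qquad\xi_l=B^\top v_l,\qquad s_{ij}=z_i\cdot z_j/r.$$
We claim that, as $N\to\infty$ and then $r\to\infty$,
$$s_{ij}-\lambda\theta\delta_{ij}\to0\quad\text{in probability}.\tag{C2}$$

By exchangeability, $s_{ij}$ has the law of the mean of $r$ terms drawn without replacement from the $T$ numbers $\langle x_t,v_i\rangle\langle x_t,v_j\rangle$. Their full mean is $\mu_i\delta_{ij}/T+\lambda v_i^\top Pv_j$. By (C1), truncation and Chebyshev's inequality, it suffices to show that $\langle x_t,v_i\rangle^2$ is uniformly integrable on symmetric events of probability close to one.

Take the event that $|\mu_i|\le K$ and $\operatorname{Im}\operatorname{Tr}G_T(K'\alpha)\asymp1$ for all $K'=2^sK\le N^{1-\gamma}$, $s\in\mathbb N$. By Lemma 1 and (F1), its probability is $1-O(K^{-\kappa})$. Let $G^{(t)}$ be $G_T(K'\alpha)$ with $x_t$ removed. The two traces differ by $O(1/K')$, and
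$$\langle x_t,v_i\rangle^2\lesssim K'\operatorname{Im}x_t^\top G_T(K'\alpha)x_t\le\frac{K'}{\operatorname{Im}x_t^\top G^{(t)}x_t}.$$
By (A1), the probability that our event holds and this exceeds a large multiple of $K'$ is $O(K'^{-p/4})$. On our event we also have $\sum_t\langle x_t,v_i\rangle^2\lesssim N$. The part of the expectation above a large level $\eta$ is therefore $O(\eta^{1-p/4}+N^{1-(1-\gamma)p/4})$. Both exponents are negative, which proves (C2).

**Step 3. Replacing $r$ observations.** Fix $r$, and let primes refer to $H'=H_{T-r}$. In the *hybrid model*, $Q$ is replaced by an independent standard Gaussian matrix. In either model, let $G$ be the resolvent of $H=H'+QQ^\top$, and define on the upper half-plane
$$g(w)=\operatorname{Tr}G(w),\qquad M(w)=(Q,B)^\top G(w)(Q,B)-0\oplus\operatorname{Re}B^\top G_{n_0}((T-n_0)\alpha)B.$$
Woodbury's formula gives
$$M=M'-M'_{\bullet Q}(1+M'_{QQ})^{-1}M'_{Q\bullet},\qquad g=g'-\partial_w\log\det(1+M'_{QQ}).\tag{C3}$$

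The functions $g'$ and $M'_{BB}$ have nonnegative imaginary part. By Lemma 1, they are tight for locally uniform convergence. Pass to a subsequence on which they converge in law together with $(\mu'_l,\xi'_l)_l$, jointly for all $r\ge0$. We have
$$M'=(g'1_r)\oplus M'_{BB}+\sum_l\frac1{\mu_l'-w}\begin{pmatrix}z'_lz_l'^\top-1&z'_l\xi_l'^\top\\ \xi'_lz_l'^\top&0\end{pmatrix}.$$
Given $H'$ and $B$, the part of the sum with $|\mu_l'|>K$ is centred. By (F1) and (F2), its variance is
$$O\Big(\sum_{|\mu'_l|>K}\frac{1+|\xi'_l|^2}{\mu_l'^2}\Big)=O_{\mathbb P}(1/K).$$
By (F3) and Lyapunov's central limit theorem, any finitely many $z'_l$ are conditionally asymptotically i.i.d. standard Gaussian. So $(g',M')$ has the same limit in both models. In that limit $\operatorname{Im}M'_{QQ}>0$, since the $z'_l$ span $\mathbb R^r$. By (C3), $(g,M)$ also has the same limit in both models.

We next show that the limiting spectrum is simple and avoids 0. When one observation is added, the limit of $1+M'_{QQ}$ is a real meromorphic function. It has a simple pole at each distinct $\mu_l'$ and positive derivative between poles. By (C3), each old multiplicity drops by one and every new point is simple. Almost surely no new point is 0, because the law of $(z'_1)^2$ has no atom.

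Apply this to each of the last $r$ additions. A point at 0, or a multiple point in $[-K,K]$, then requires more than $r$ points in $[-K,K]$ in the limit of $H_{T-r}$. By (F1), this has probability tending to zero as $r\to\infty$.

We can therefore read $\mu_l$ and $\pm(z_l,\xi_l)$ continuously from the poles and residues of $g$ and $M$. Thus $(g,M,(\mu_l,z_l,\xi_l)_l)$ has the same limit in both models. In particular (C2) holds in the hybrid model. The limit of $(g,M_{BB},\mu,\xi)$ does not depend on $r$.

**Step 4. Rotation invariance.** Work in the hybrid model. Let $\mathcal E$ be the event that $H'$ has at least $2r$ eigenvalues in $[-K_1r,K_1r]$ and $\operatorname{Tr}\operatorname{Im}B^\top G'(\mathrm ir)B\le K_1$. For a large constant $K_1$, (F1) shows that $\mathbb P(\mathcal E)\to1$.

Put $\Lambda=\|(1+Q^\top G'(\mathrm ir)Q)^{-1}\|$. On $\mathcal E$, taking imaginary parts gives $\Lambda\lesssim r/\ell$, where $\ell$ is the least eigenvalue of an $r\times r$ Wishart matrix with $2r$ degrees of freedom. By [19], $\mathbb P(\ell<\eta r)\le(K_2\eta)^{(r+1)/2}$ with $K_2$ absolute. So each moment of $1_{\mathcal E}\Lambda$ is bounded for large $r$.

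From $Q^\top GQ=1-(1+Q^\top G'Q)^{-1}$ we get $\sum_lrz_lz_l^\top/(r^2+\mu_l^2)\le\Lambda$. For $|\mu_j|\le r$, this implies
$$s_{jj}\le2\Lambda,\qquad\sum_l\frac{r^2s_{jl}^2}{r^2+\mu_l^2}\le2\Lambda^2.\tag{C4}$$

Fix $J=\{1-n,\dots,n\}$ and distinct $i,j\in J$. Let $\mathcal D$ be differentiation in $Q$ along the vector field $v_iz_j^\top/r$. With $c_l=s_{jl}/(\mu_i-\mu_l)$, we have
$$\mathcal DH=\Big[\sum_{l\ne i}c_l(v_lv_i^\top-v_iv_l^\top),\,H\Big]+2s_{ij}v_iv_i^\top.$$
Hence
$$\mathcal D\mu_l=2s_{ij}\delta_{il},\qquad\mathcal D\xi_i=\sum_{l\ne i}c_l\xi_l,\qquad\mathcal D\xi_l=-c_l\xi_i\quad(l\ne i).$$

To compute the divergence, use the orthonormal directions $v_le_s^\top$. In such a direction, the $v_l$-component of $v_i$ changes at rate $z_i(s)/(\mu_i-\mu_l)$ if $l\neq i$. If $l=i$, then $z_j(s)$ changes at rate $z_i(s)z_j(s)/(\mu_j-\mu_i)$. The latter terms cancel those with $l=j$, so the divergence is $s_{ij}\sum_{l\ne i,j}(\mu_i-\mu_l)^{-1}$.

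Consider the test function
$$\Xi=\chi(\mu_{-n},\dots,\mu_{n+1})\,\varphi(\Theta)\,F((\xi_l)_{l\in J}),\qquad\Theta=|g(\mathrm i)|^2+\sum_{l\notin J}\frac{|\xi_l|^2}{1+\mu_l^2}.$$
Here $\chi,\varphi,F$ are smooth with compact support, and $\chi$ is supported where $\mu_{-n}<\dots<\mu_0<0<\mu_1<\dots<\mu_{n+1}$. After averaging over signs, $\Xi\,v_iz_j^\top$ is a globally smooth field which, like its derivatives, grows at most polynomially. Gaussian integration by parts gives
$$\mathbb E\,1_{\mathcal E}\Big[\mathcal D\Xi+\Xi\,s_{ij}\Big(\sum_{l\ne i,j}\frac1{\mu_i-\mu_l}-1\Big)\Big]=0.\tag{C5}$$

All remaining estimates in this step are on $\mathcal E$ and on the support of $\Xi$. There $|\mu_i-\mu_l|\gtrsim1+|\mu_l|$ for $l\ne i$. The sum in (C5) is bounded, by comparison with $g(\mathrm i)$. By (C2) and (C4), $s_{jl}-\lambda\theta\delta_{jl}\to0$ in $L^1$ for $l\in J$. Next set
$$\rho=\sum_{l\ne i,j}\frac{r\,|s_{jl}|\,|\xi_l|}{(r+|\mu_l|)(1+|\mu_l|)}.$$
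Cauchy–Schwarz and (C4) give $\rho\lesssim\Lambda$. They also bound the terms with $|l|>n'$ by a multiple of
$$\Lambda\Big(\sum_{|l|>n'}\frac{|\xi_l|^2}{1+\mu_l^2}\Big)^{1/2}.$$
By Step 3 and (F2), this is small in probability for large $n'$, uniformly in large $r$. Each remaining term tends to zero by (C2). So $\rho\to0$ in $L^1$, and the same holds for $|\mathcal D\Theta|\lesssim|s_{ij}|+\rho$.

Comparing $1/(\mu_i-\mu_l)$ with $-1/(\mu_l-\mathrm ir)$ gives
$$|\mathcal D\xi_i-c_j\xi_j|\lesssim\rho+\Lambda/r+r^{-1}|B^\top G(\mathrm ir)Qz_j|.$$
Since $GQ=G'Q(1+Q^\top G'Q)^{-1}$, the last term is $\lesssim r^{-1/2}\Lambda^{3/2}\|B^\top G'(\mathrm ir)Q\|_2$. This norm has conditional mean square at most $K_1$. Thus $\mathcal D\xi_i-c_j\xi_j\to0$ in $L^1$.

Let $N\to\infty$ and then $r\to\infty$ in (C5). Since $\lambda\theta\asymp1$, the limiting law satisfies
$$\mathbb E\Big[\frac{\chi\,\varphi(\Theta)}{\mu_i-\mu_j}\,(\xi_j\cdot\nabla_i-\xi_i\cdot\nabla_j)F\Big]=0.$$
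Replace $\chi$ by $(\mu_i-\mu_j)\chi$, and let $\chi,\varphi\uparrow1$. This is allowed because the limiting spectrum is simple and avoids 0. We get $\mathbb E(\xi_j\cdot\nabla_i-\xi_i\cdot\nabla_j)F=0$ for all $F$ and all $i\ne j$ in $J$.

The limiting $2n\times d$ matrix $V$ with rows $\xi_l$ is therefore invariant in law under $SO(2n)$. For $2n>d$, it is distributed as a uniform orthonormal $d$-frame times $(V^\top V)^{1/2}$. By (F1) and polarization, $V^\top V/(2n)\to1$ in probability as $n\to\infty$. Finitely many entries of a uniform frame, multiplied by $\sqrt{2n}$, converge to independent standard Gaussians. Hence the limiting $\xi_l$ are i.i.d. standard Gaussian. This proves (a) for $v_i$.

**Step 5. Quadratic forms.** Diagonalize $A\Pi A^\top=\sum_sp_se_se_s^\top$ with $p_s>0$, and put $b_s=A^\top e_s/\sqrt{p_s}$. The $b_s$ are orthonormal for $\Pi$, and
$$\langle Av_i,Av_j\rangle=\sum_sp_s\langle b_s,v_i\rangle\langle b_s,v_j\rangle.$$
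Draw two independent auxiliary indices with law $(p_s)$. They are distinct with probability tending to one, so Step 4 applies to the corresponding pair of vectors. Apply a bounded continuous truncation to each product in the sum. The weighted sum then has vanishing variance, and its mean converges to the Gaussian value.

On $\Omega\cap\{|\mu_i|,|\mu_j|\le K\}$, (F2) bounds the products in $L^2$ uniformly in $s$. We may therefore remove the truncation and then let $K\to\infty$. This proves (b) for $v_i$.

**Step 6. Return to $S$.** Let $\nu_i=T(\lambda_i-\lambda)$. By Ostrowski's theorem [20], congruence by $C^{-1/2}$ multiplies each ordered eigenvalue by a factor in $[c_0,1/c_0]$. So $\nu_i$ is tight and has the sign of $\mu_i$.

We have $H_Ty_i=\nu_iPy_i$, whence $\sum_l\mu_l^2\langle v_l,y_i\rangle^2=O_{\mathbb P}(1)$. Thus $y_i$ is concentrated on boundedly many $v_l$. By (C1) and $y_i^\top Py_j=\theta\delta_{ij}$,
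$$\langle y_i,y_j\rangle\to\delta_{ij},\qquad(\mu_l-\theta\nu_i)\langle v_l,y_i\rangle\to0$$
in probability. The limiting spectrum is simple and avoids 0, so $y_i=\pm v_{\pi(i)}+o_{\mathbb P}(1)$ for some tight labels $\pi(i)$. On any fixed finite set, with probability tending to one, $\pi$ is strictly increasing and preserves the side of 0.

Conversely,
$$\sum_i\nu_i^2\langle u_i,C^{-1/2}v_l\rangle^2=\mu_l^2\|C^{1/2}v_l\|^2=O_{\mathbb P}(1).$$
So $v_l$ is close to the span of boundedly many $y_i$, and $\pi$ skips no label. Hence $\pi(i)=i$ with probability tending to one. We couple the signs so that $y_i-v_i\to0$.

Finally, expand $y_i-v_i$ in the basis $(v_l)$, and normalize $\operatorname{Tr}A\Pi A^\top=1$. By (F2), the terms with $|\mu_l|\le K$ contribute $o_{\mathbb P}(1)$ to $\|A(y_i-v_i)\|$. When $|\mu_i|\le K$, the other terms contribute at most
$$\|H_Ty_i\|\Big(\sum_{|\mu_l|>K}\frac{\|Av_l\|^2}{\mu_l^2}\Big)^{1/2}=O_{\mathbb P}(K^{-1/2}).$$
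Thus $A(y_i-v_i)\to0$ in probability, and the same holds with $B^\top$ in place of $A$. Proposition 1 follows. ∎

## Appendix D: Convergence of the mean squared overlap

We prove part (ii) of the Theorem. As $p>28$, we can choose $\gamma$ so that $\kappa>6$. Let $K\le\sqrt N$ be large, and put $G=G_T(K\alpha)$ and $\tilde G=\tilde G_{\tilde T}(K\tilde\alpha)$.

By (F1) and Ostrowski's theorem, outside an event of probability $O(K^{-\kappa})$ we have $\|G^{-1}y_i\|+\|\tilde G^{-1}\tilde y_j\|\lesssim K$. In that case,
$$\langle u_i,\tilde u_j\rangle^2\lesssim K^4\|GP\tilde G\|_2^2\asymp K^2\operatorname{Tr}(\operatorname{Im}G\,P\operatorname{Im}\tilde G\,P).$$

Apply (A4) and Minkowski's inequality from time $T_0$, first in one window and then in the other. On the events of Lemma 1, this bounds the conditional $L^2$ norm of the trace by a multiple of the same trace for $G_{T_0}((k+K)\alpha)$ and $\tilde G_{T_0}((\tilde k+K)\tilde\alpha)$. By (A3), and by (B1) with $L=k+K$ and $\tilde L=\tilde k+K$, that trace is
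$$\lesssim\frac{k+K}{(k+|\Delta|)^2}\lesssim\frac{K\Phi}{N}.$$
Chebyshev's inequality now yields
$$\mathbb P\big(O_{ij}^2>K^{3+\kappa/2}\big)\lesssim K^{-\kappa}.$$
Since $O_{ij}^2\le N/\Phi\lesssim N^2$, the range $K\le\sqrt N$ covers the whole tail. As $\kappa>3+\kappa/2$, the variables $O_{ij}^2$ are uniformly integrable. Together with (i), this gives $\mathbb E\,O_{ij}^2\to1$. ∎
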